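\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\re}{Re}

\title{Hermitian Stationary Gaussian Process Plants Are Stabilizable\\ Exactly When Their Hankel Operators Are Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

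\begin{document}
\maketitle

\begin{abstract}
Gaussian process models of transfer functions can be used in small-gain arguments when their realizations lie in $H_\infty$. We ask when feedback can stabilize such a model at all. We answer this for scalar discrete-time plants whose impulse response consists of independent centered real Gaussians of finite total variance $\sigma^2$. Almost surely, such a plant is stabilizable if and only if its Hankel operator $\Gamma$ is bounded. With probability at least $1-\epsilon$, its optimal gap-metric stability margin is comparable to $1/(1+\|\Gamma\|)$, with constants depending only on $\sigma$ and $\epsilon$. Both statements fail for deterministic plants.

Some of these models have a bounded Hankel operator but do not lie in $H_\infty$. For them, any finite number of samples almost surely share a stable stabilizing controller. Yet a fixed controller, or one designed from finitely many exact linear measurements, stabilizes the plant with probability zero. The common controller comes from a deterministic theorem: finitely many real $H_2$ plants that have bounded Hankel operators and are bounded on the real diameter can always be stabilized by one real stable controller.
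\end{abstract}

A random transfer function can serve as a prior in Bayesian system identification and as an uncertainty model in probabilistic robust control. Devonport, Seiler, and Arcak~\cite{DSA} proposed using one Gaussian process for both purposes. They require its realizations to lie in $H_\infty$, and certify feedback loops by bounding the probability that the gain exceeds a threshold. Their principal model class is that of \emph{Hermitian stationary} processes, whose impulse response coefficients are independent.

Feedback can also stabilize many plants of infinite gain. It is therefore natural to ask which Hermitian stationary processes can be stabilized, and how robustly. The controller might be designed for one known realization, for a finite set of sampled realizations as in the scenario approach~\cite{CC}, or for a realization known only through data. We show that the first two problems are governed by the Hankel norm and the third by the $H_\infty$ norm.

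For deterministic plants, stabilizability is equivalent to the existence of a coprime factorization over $H_\infty$~\cite{Smith}. The optimal margin is given by a formula in the normalized coprime factors~\cite{GM,GS}, which depend nonlinearly on the plant. Treil's theorem~\cite{Treil} implies that one stabilizable plant has a stable controller and that two have a common controller, if complex coefficients are allowed~\cite{Quadrat}. Wick~\cite{Wick} proved a real version of that theorem under a sign condition. For three or more plants there are further obstructions~\cite{BGMR}.

For random series, Marcus and Pisier~\cite{MP} characterized boundedness. Sledd~\cite{Sledd} and Nishry and Paquette~\cite{NP1} studied bounded mean oscillation, which is equivalent to boundedness of the Hankel operator. Nishry and Paquette~\cite{NP2} also proved that an unbounded series with rotation invariant coefficients maps the disk onto a dense set, and onto the whole plane in regular complex Gaussian cases. On the control side, \cite{Reng} gives sufficient conditions for probabilistic robustness in the gap metric, and \cite{Tsiamis,Zeng} show that learning to stabilize a finite-dimensional system can require exponentially many samples. We know of no earlier characterization of stabilizability for a Gaussian process plant.

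This paper makes three contributions. The first, in Section~\ref{sec:margin}, is a two-sided estimate of the optimal margin of a Hermitian stationary plant in terms of its own Hankel norm (Theorem~\ref{thm:margin}). The estimate is uniform over all covariances of a given total variance, so it is informative for finite-order models as well. It also characterizes stabilizability.

The second, in Section~\ref{sec:finite}, is a simultaneous stabilization theorem for any finite number of plants with bounded Hankel operators (Theorem~\ref{thm:simul}). The controller is stable. It can be taken real when the plants are real and bounded on the real diameter, as our Gaussian samples almost surely are.

The third, in Section~\ref{sec:unseen}, is a converse to the small-gain approach. If a Hermitian stationary plant is not in $H_\infty$, then no controller computed from finitely many linear measurements stabilizes it with positive probability (Theorem~\ref{thm:zero}). Within this model class, the $H_\infty$ hypothesis of~\cite{DSA} is thus necessary for any stability guarantee based on such data. The longer proofs are collected in Section~\ref{sec:proofs}.

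\subsection*{Notation}

We write transfer functions in the delay variable, so our $z$ is the $z^{-1}$ of~\cite{DSA}, and $H_2$ and $H_\infty$ are the Hardy spaces of the unit disk $\D$. The imaginary unit is $j$. Lengths and distances on the unit circle $\T$ are normalized so that $|\T|=1$. For vectors, $|\cdot|$ is the Euclidean norm, and $\br{x}=(1+|x|^2)^{1/2}$. The Poisson integral of $g$ at $z\in\D$ is $P_z[g]$. The mean of $F$ over an arc $I$ is $F_I$, and $\|F\|_*=\sup_I(|F-F_I|)_I$ is the BMO seminorm. The letter $C$ denotes a positive absolute constant that may change between occurrences. Numbered constants are absolute and fixed.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{Hermitian stationary plant} is a random element of $H_2$ of the form
\begin{equation}\label{eq:model}
f(z)=\sum_{n=0}^\infty a_nw_nz^n,\qquad a_n\ge0,\qquad \sigma^2=\sum_{n=0}^\infty a_n^2<\infty,
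\end{equation}
where the $w_n$ are independent real $\mathcal N(0,1)$ variables.
\end{definition}

This is the conjugate-symmetric Hermitian stationary model of~\cite{DSA}, with finite variance in place of the $H_\infty$ requirement. The condition $\sum a_n<\infty$ is stated there as equivalent to $f\in H_\infty$. It is sufficient, and it characterizes absolute summability of the impulse response, but it is not necessary (Example~\ref{ex:cases}). The exact condition is that of~\cite{MP}, whose form we do not need.

\begin{definition}
A \emph{controller} is a quotient $c$ of two $H_\infty$ functions. It is \emph{stable} if $c\in H_\infty$, and \emph{real} if $c(\bar z)=\overline{c(z)}$. It \emph{stabilizes} $f\in H_2$ if $1+cf\not\equiv0$ and the closed-loop matrix
\[
\frac1{1+cf}\begin{bmatrix}1&c\\ f&cf\end{bmatrix}
\]
has entries in $H_\infty$. The $H_\infty$ norm of this matrix and its optimal value are
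\[
\gamma(f,c)=\sup_{\D}\frac{\br f\br c}{|1+cf|}\in[1,\infty],\qquad \gopt(f)=\inf_c\gamma(f,c).
\]
\end{definition}

Thus $f$ is stabilizable exactly when $\gopt(f)<\infty$. The number $1/\gopt(f)$ is the optimal stability margin for gap-metric or normalized coprime factor uncertainty~\cite{GM,GS}. Our negative results allow complex controllers, and our constructions give real controllers for the model~\eqref{eq:model}. Events that assert the existence of a controller are projections of Borel sets in Polish spaces, so they are measurable once the probability space is completed.

The \emph{Hankel operator} of $f=\sum h_nz^n$ is the matrix $\Gamma_f=(h_{k+l+1})_{k,l\ge0}$ acting on $\ell^2$. It maps past inputs to future outputs. We put $\|\Gamma_f\|=\infty$ if it is unbounded. For the model~\eqref{eq:model}, both $\{f\in H_\infty\}$ and $\{\|\Gamma_f\|<\infty\}$ are tail events, so each has probability zero or one.

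\subsection{Classical Tools}

We use the following facts. See~\cite{Garnett,Peller} for the first two, \cite{Ledoux} for the third, and~\cite{Khatri,Sidak} for the fourth.

\begin{itemize}
\item[(F1)] (Nehari) For $f\in H_2$, we have $\|\Gamma_f\|=\min_{u\in H_2}\|\bar f-u\|_{L_\infty(\T)}$.
\item[(F2)] (Fefferman) If $\varphi\in L_2(\T)$ and $\|\varphi\|_*<\infty$, there is $u\in H_2$ with $\|\varphi-u\|_\infty\le C\|\varphi\|_*$. In particular, $\|\Gamma_f\|\le C\|f\|_*$.
\item[(F3)] An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. An almost surely finite supremum of a countable centered Gaussian family with variances at most $L^2$ has finite mean and variance at most $L^2$.
\item[(F4)] (Khatri--\v Sid\'ak) Let $X$ be a centered Gaussian vector, $K$ a closed symmetric convex set, and $\ell$ a real linear functional. Then $\Prob(X\in K,\,|\ell(X)|\le t)\ge\Prob(X\in K)\Prob(|\ell(X)|\le t)$ for all $t$. Hence $\E[\one_K(X)\ell(X)^2]\le\Prob(X\in K)\,\E\,\ell(X)^2$.
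\end{itemize}

For every $u\in H_2$ we have $P_z[|f-f(z)|^2]=P_z[(f-f(z))(\bar f-u)]$. So (F1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:garsia}
P_z[|f-f(z)|^2]\le\|\Gamma_f\|^2\qquad(z\in\D).
\end{equation}
Finally, if $g\ge0$, $s\in I$, and $z=(1-|I|)s$, then $g_I\le CP_z[g]$.

\section{Stabilizability and the Optimal Margin}\label{sec:margin}

We begin with a designer who knows the realization. One direction is deterministic, and we regard it as known; compare~\cite{CO}.

\begin{lemma}\label{lem:upper}
Every $f\in H_2$ satisfies $\gopt(f)\le4\max(1,\|\Gamma_f\|)$. If $f$ has real coefficients, real controllers suffice for this bound.
\end{lemma}

\begin{proof}
Assume $\rho=\max(1,\|\Gamma_f\|)$ is finite. By (F1) and the Poisson formula, there is $u\in H_2$ with $|u-\bar f|\le\rho$ on $\D$. If $f$ is real, replace $u$ by $(u(z)+\overline{u(\bar z)})/2$. Put $c=u/\rho^2$ and $t=|f|/\rho$. Then
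\[
|1+cf|\ge1+t^2-t\ge\tfrac12\br t^2,\qquad \br f\le\rho\br t,\qquad \br c\le\br{1+t}\le\sqrt3\,\br t.
\]
Hence $\gamma(f,c)\le2\sqrt3\,\rho$.
\end{proof}

There is no converse for deterministic plants, or for general Gaussian ones.

\begin{example}\label{ex:passive}
The function $g=(1-z)^{-1/4}\in H_2$ has coefficients of order $n^{-3/4}$, so $\Gamma_g$ is unbounded. Since $\re g>0$, we nevertheless have $\gamma(tg,1)\le\sqrt2$ for every $t>0$. The Gaussian process $w_0g$ is therefore almost surely stabilizable, and the fixed controller $c=1$ stabilizes it with probability at least $1/2$.
\end{example}

Our first main result shows that Hermitian stationarity rules out this behavior.

\begin{theorem}\label{thm:margin}
Let $f$ be a Hermitian stationary plant of total variance $\sigma^2$.
\begin{enumerate}
\item[(a)] Almost surely, $f$ is stabilizable if and only if $\Gamma_f$ is bounded.
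\item[(b)] For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\frac{\epsilon^5}{C(1+\sigma^2)}\max(1,\|\Gamma_f\|)\le\gopt(f)\le4\max(1,\|\Gamma_f\|).
\]
\end{enumerate}
\end{theorem}

The proof, deferred to Section~\ref{sec:proofs}, rests on the fact that feedback cannot act faster than a delay. A large Hankel norm produces a narrow frequency band in which a long-delayed part of the plant is large. We select the band so that the rest of the plant has only its typical size there. No controller can then attenuate the delayed part.

\begin{example}[Random FIR plant]\label{ex:fir}
Let $a_n^2=1/N$ for $n<N$ and $a_n=0$ otherwise, with $N\ge2$. Both $\E\|\Gamma_f\|$ and $\E\|f\|_\infty$ are of order $\sqrt{\log N}$; see~\cite{Kahane,Meckes} and~\cite[\S1.4]{NP1}. By (F3) and Theorem~\ref{thm:margin}, the optimal margin is of order $(\log N)^{-1/2}$ in probability. Optimal feedback thus improves on the margin of $c=0$ only by a factor that is bounded in probability.
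\end{example}

\begin{remark}
By~\cite{Smith} and the corona theorem, $f\in H_2$ is stabilizable exactly when $P_z[\log\br f]-\log\br{f(z)}$ is bounded on $\D$. This says that $f$ has uniformly bounded characteristic in the sense of Yamashita~\cite{Yamashita}. That class is strictly larger than BMOA. Theorem~\ref{thm:margin}(a) shows that the series~\eqref{eq:model} almost surely does not fall in the difference.
\end{remark}

\section{Stabilizing Finitely Many Samples}\label{sec:finite}

A scenario design draws $m$ realizations and looks for one controller that stabilizes them all. The controller of Lemma~\ref{lem:upper} approximates a multiple of $\bar f$, so it is tied to a single plant. The following deterministic theorem uses a different construction.

\begin{theorem}\label{thm:simul}
Let $f_1,\dots,f_m\in H_2$ have real coefficients. Suppose that for some $\beta\ge1$ and all $i$,
\[
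\|\Gamma_{f_i}\|\le\beta,\qquad \sup_{-1<r<1}|f_i(r)|\le\beta.
\]
Then there is a real controller $c\in H_\infty$ with $\|c\|_\infty\le1$ and $\gamma(f_i,c)\le Cm^{7/2}\beta$ for all $i$. If $c$ may be complex, then the $f_i$ may be complex and the second hypothesis can be dropped.
\end{theorem}

As in~\cite{BGMR}, we treat stabilization as an avoidance problem: $c$ must stay away from the $m$ moving points $-1/f_i$. We solve it on $\T$ with a function of small mean oscillation, which (F2) then allows us to replace by an analytic one. The details are in Section~\ref{sec:proofs}.

\begin{remark}
For real controllers, the second hypothesis cannot simply be omitted. The Hankel operator of $g=-\log(1-z)$ is the Hilbert matrix, which is bounded. If a real $c$ stabilized both $g$ and $-g$, then $(1-cg)/(1+cg)$ and its reciprocal would lie in $H_\infty$. This function would be real and nonzero on $[0,1)$, equal to $1$ at $0$, and tend to $-1$ at $1$, which is impossible.
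\end{remark}

\begin{corollary}\label{cor:samples}
Let $f$ be a Hermitian stationary plant with $\Gamma_f$ almost surely bounded. For every $m$, almost surely, $m$ independent samples of $f$ are stabilized by a common real stable controller.
\end{corollary}

\begin{proof}
The two series $\sum a_nw_n(\pm1)^n$ converge almost surely. By Abel's theorem, each sample is bounded on $(-1,1)$, so Theorem~\ref{thm:simul} applies.
\end{proof}

\section{Stabilizing an Unseen Sample}\label{sec:unseen}

We now suppose that the designer sees the realization only through data. A \emph{linear measurement} is a random variable $\sum_n\ell_nw_n$, where $(\ell_n)$ is a deterministic real square-summable sequence. Examples are the impulse response coefficients and the real and imaginary parts of $f(z)$ at a given point with $|z|\le1$.

\begin{theorem}\label{thm:zero}
Let $f$ be a Hermitian stationary plant that is almost surely not in $H_\infty$.
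\begin{enumerate}
\item[(a)] For every deterministic measurable set $E\subset\T$ with $|E|>0$ and every deterministic measurable function $q:E\to\C$, almost surely $\essinf_E|f-q|=0$.
\item[(b)] Let the controller $c$ depend measurably on finitely many linear measurements and on a random element independent of $(w_n)$. Then $c$ stabilizes $f$ with probability zero.
\item[(c)] Almost surely, no rational controller stabilizes $f$.
\end{enumerate}
\end{theorem}

The independent element in (b) can include measurement noise and other samples from the prior. Part (b) therefore covers the regression data of~\cite{DSA}, scenario designs, and experiments of fixed finite duration started from rest.

Part (a) is a boundary counterpart of the density theorem of~\cite{NP2}. It applies to real Gaussian coefficients, moving targets, and arbitrary sets of positive measure. Its proof borrows from~\cite[Lemma 2.6]{NP2} the observation that a rotation invariant series has uniform phase at a point selected by its modulus.

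Combining the three theorems gives a complete classification.

\begin{corollary}\label{cor:tri}
Every Hermitian stationary plant falls into exactly one of the following cases.
\begin{enumerate}
\item[(I)] Almost surely $f\in H_\infty$. For each $\epsilon>0$, every stable controller of sufficiently small norm stabilizes $f$ with probability at least $1-\epsilon$.
\item[(II)] Almost surely $f\notin H_\infty$ and $\Gamma_f$ is bounded. Any finite number of independent samples almost surely have a common real stable stabilizing controller, but every fixed controller stabilizes $f$ with probability zero.
\item[(III)] Almost surely $\Gamma_f$ is unbounded, and no controller stabilizes $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The cases are exhaustive and exclusive by the zero--one law and the bound $\|\Gamma_f\|\le\|f\|_\infty$. Case (I) is the small-gain theorem. Case (II) follows from Corollary~\ref{cor:samples} and Theorem~\ref{thm:zero}(b), and case (III) from Theorem~\ref{thm:margin}(a).
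\end{proof}

\begin{example}[All three cases occur]\label{ex:cases}
Suppose that $s_k^2=\sum_{2^k\le n<2^{k+1}}a_n^2$ is eventually decreasing. Then the complex Gaussian series is bounded exactly when $\sum s_k<\infty$~\cite[Chapters 7 and 8]{Kahane}, and it lies in BMOA whenever $\sum s_k^2<\infty$~\cite[Theorem 1.1]{NP1}. The same holds for~\eqref{eq:model}. Indeed, the complex series is a multiple of $f+j\tilde f$ with $\tilde f$ an independent copy, and both spaces are invariant under conjugation of coefficients. Hence
\[
a_n=n^{-1/2}(\log n)^{-p}\qquad(n\ge2)
\]
gives case (I) for $p>1$ and case (II) for $1/2<p\le1$. None of these sequences is summable.

For case (III), let $f=\sum_{k\ge1}f^{(k)}/k$, where the $f^{(k)}$ are independent plants as in Example~\ref{ex:fir} with $N=2^{k^4}$. This is a Hermitian stationary plant, and Jensen's inequality gives $\E\|\Gamma_f\|\ge\E\|\Gamma_{f^{(k)}}\|/k\ge k/C$ for all $k$. By (F3) and the zero--one law, $\Gamma_f$ is almost surely unbounded.
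\end{example}

\section{Conclusion}

For a Hermitian stationary plant, the Hankel norm decides whether a known realization can be stabilized. At fixed variance and confidence, it also determines the best margin up to constants. The $H_\infty$ norm decides whether a stabilizing controller can be found from finitely many linear measurements. Between these two thresholds, every finite scenario problem is almost surely feasible, and each of its solutions almost surely fails on the next sample. Scenario guarantees such as those of~\cite{CC}, which concern finite-dimensional convex programs, therefore do not extend to unrestricted controller design.

We have not optimized the dependence on $\epsilon$ and $\sigma$ in Theorem~\ref{thm:margin} or on $m$ in Theorem~\ref{thm:simul}, and we have not treated multivariable plants. Example~\ref{ex:passive} shows that Theorems~\ref{thm:margin} and~\ref{thm:zero} do not extend to arbitrary nonstationary processes.

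\section{Proofs of Main Results}\label{sec:proofs}

Both probabilistic proofs use a representation of the real process in terms of a rotation invariant one. Let $\xi_n$ be independent complex variables with independent $\mathcal N(0,1)$ real and imaginary parts. Let $\eta$ be uniform on $\T$ and independent of $\xi=(\xi_n)$. Conditioning on $\eta$ shows that the variables $w_n=\re(\xi_n\bar\eta^n)$ are independent $\mathcal N(0,1)$. With this choice,
\begin{equation}\label{eq:coupling}
f(\eta z)=Z(z)+Z^\#(\eta^2z),\qquad Z=\tfrac12\sum a_n\xi_nz^n,\qquad Z^\#=\tfrac12\sum a_n\bar\xi_nz^n.
\end{equation}
The same identity holds for any block of coefficients. Note that $\E\|Z\|_2^2=\sigma^2/2$. Rotation and conjugation of coefficients preserve Hankel norms, so $\|\Gamma_f\|\le2\|\Gamma_Z\|$.

\subsection{The Optimal Margin}

For $Z=\sum b_nz^n\in H_2$ and $N\in\{1,2,4,\dots\}$, cut the coefficients into \emph{windows} of length $N$ and discard the first four. Define
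\[
W_{N,l}(z)=\sum_{0\le n<N}b_{lN+n}z^n,\qquad W_N=(W_{N,l})_{l\ge4},\qquad M_N=\max_\T|W_N|,
\]
\[
T_N=\sum_{n\ge4N}b_nz^n=\sum_{l\ge4}z^{lN}W_{N,l}.
\]
Thus $W_N$ is an $\ell^2$-valued polynomial of degree less than $N$. The first lemma is a variant of the window argument behind Fefferman's coefficient criterion for BMOA~\cite{SS}.

\begin{lemma}\label{lem:windows}
$\|\Gamma_Z\|\le C(\|Z\|_2+\sup_NM_N)$.
\end{lemma}

\begin{proof}
Put $M=\sup_NM_N$. Given an arc $I$, choose $N$ with $1/2<N|I|\le1$. Let $K$ be the Fej\'er kernel of degree $N-1$ centered on $I$, so that $K\ge4N/\pi^2$ on $I$. The functions $z^{lN}W_{N,l}$ with $l$ of a fixed parity are orthogonal with respect to the weight $K$. Hence
\[
(|T_N|^2)_I\le C\int_\T K|T_N|^2\le2C\int_\T K|W_N|^2\le2CM^2.
\]
Next, write $Z-T_N=(Z-T_1)+\sum_{N'<N}(T_{N'}-T_{2N'})$, with $N'$ running over powers of two. The first term is bounded by $2\|Z\|_2$. The polynomial $T_{N'}-T_{2N'}$ consists of four windows, so it is bounded by $2M$ and has degree less than $8N'$. By Bernstein's inequality, its oscillation on $I$ is at most $CMN'|I|$. These oscillations sum to at most $CM$. Thus $\|Z\|_*\le C(\|Z\|_2+M)$, and (F2) finishes the proof.
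\end{proof}

The next lemma expresses the limitation that a delay places on feedback.

\begin{lemma}\label{lem:delay}
Suppose $M_N=|W_N(s)|>0$ with $s\in\T$, and put $\zeta=(1-\frac1{4N})s$. For every $R\in H_2$,
\[
M_N\le60^5\,\gopt(T_N+R)\;P_\zeta[\br R^2]\;\Big(P_\zeta\big[(|W_N|/|T_N|)^{1/4}\big]\Big)^4.
\]
\end{lemma}

\begin{proof}
Drop the subscript $N$. Let $c$ stabilize $g=T+R$, put $\gamma=\gamma(g,c)$, and define
\[
x=\frac{1+cR}{1+cg}=1-\frac{c}{1+cg}\,T\in H_2.
\]
Since $|1+cR|\le\br c\br R$ and $|T|\le|g|+|R|\le\br g\br R$, we have
\begin{equation}\label{eq:xT}
|xT|\le\gamma\br R^2
\end{equation}
in $\D$, and hence almost everywhere on $\T$.

We bound $L=P_\zeta[\log(1+|x|)]$ from both sides, using the inequality $\log|h(\zeta)|\le P_\zeta[\log|h|]$ for $h\in H_2$. Taking $h=x$ and using the convexity of $t\mapsto\log(1+e^t)$ gives $1+|x(\zeta)|\le e^L$. Taking $h=(1-x)/z^{4N}$ gives $|1-x(\zeta)|\le|\zeta|^{4N}e^L\le e^{L-1}$. Adding these yields $2\le(1+1/e)e^L$, so
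\begin{equation}\label{eq:Llower}
L\ge\log\frac{2e}{e+1}>\log\frac43+\frac1{12}.
\end{equation}

Let $p(z)$ be the inner product of $W(z)$ with $W(s)/M$. This is a polynomial of degree less than $N$, with $p(s)=M$ and $|p|\le|W|\le M$ on $\T$. Bernstein's inequality gives $|p(\zeta)|\ge3M/4$. Therefore
\[
P_\zeta[\log(M/|W|)]\le P_\zeta[\log(M/|p|)]\le\log(4/3).
\]
On $\T$ we have $1+|x|\le(M/|W|)(1+|x||W|/M)$. Combining this with \eqref{eq:xT}, \eqref{eq:Llower}, and $\log(1+t)\le5t^{1/5}$, we obtain
\[
\frac1{12}\le P_\zeta\Big[\log\Big(1+\frac{|x||W|}{M}\Big)\Big]\le5\Big(\frac\gamma M\Big)^{1/5}P_\zeta\Big[\br R^{2/5}\Big(\frac{|W|}{|T|}\Big)^{1/5}\Big].
\]
Apply H\"older's inequality with exponents $5$ and $5/4$, raise to the fifth power, and take the infimum over $c$.
\end{proof}

The last factor will be controlled by a known negative moment estimate of the type proved by Ullrich~\cite{Ullrich} and by Gorin and Favorov. We include a short proof.

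\begin{lemma}\label{lem:steinhaus}
If $v\in\ell^2$ is nonzero and the $\omega_l$ are independent and uniform on $\T$, then $\E|\sum\omega_lv_l|^{-1/4}\le C|v|^{-1/4}$.
\end{lemma}

\begin{proof}
Assume $|v|=1$. The characteristic function of $X=\re\sum\omega_lv_l$ is $\phi(t)=\prod J_0(t|v_l|)$, where $J_0$ is the Bessel function. We have $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t\ne0$, and $J_0(t)=O(|t|^{-1/2})$ at infinity. So $|J_0(t)|\le(1+t^2/C)^{-1/4}$ for some $C$, and the same bound follows for $|\phi(t)|$. Esseen's concentration inequality gives
\[
\Prob(|X|\le r)\le Cr\int_{-1/r}^{1/r}|\phi(t)|\,dt\le Cr^{1/2}.
\]
Hence $\E|X|^{-1/4}\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
By Lemma~\ref{lem:upper}, only the lower bounds on $\gopt$ need proof. Assume $\sigma>0$, use the representation~\eqref{eq:coupling}, and form the windows of $Z$. Put $t=\sigma/\sqrt\epsilon$ and fix $\lambda\ge t$. The events
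\[
A_N=\{M_N>\lambda,\ \ M_{N'}\le\lambda\text{ for all }N'<N\}
\]
are disjoint. Let $s_N$ be the first maximum point of $|W_N|$ on $\T$, counterclockwise from $1$, and put $\zeta_N=(1-\frac1{4N})s_N$. Write $f(\eta z)=T_N+R_N$, where $R_N=(Z-T_N)+Z^\#(\eta^2z)$. Rotation preserves $\gopt$, so on $A_N$ Lemma~\ref{lem:delay} gives
\begin{equation}\label{eq:onA}
\lambda<60^5\gopt(f)\,U_NV_N^4,\qquad U_N=P_{\zeta_N}[\br{R_N}^2],\qquad V_N=P_{\zeta_N}\big[(|W_N|/|T_N|)^{1/4}\big].
\end{equation}

\emph{Estimate of $V_N$.} Multiply the windows $W_{N,l}$, $l\ge4$, by independent uniform phases $\omega_l$. This preserves the law of $Z$. For $N'\le N$, each window of length $N'$ lies inside one of length $N$, so the function $|W_{N'}|$ is unchanged. Hence $A_N$ and $\zeta_N$ are unchanged. Averaging over the phases with Lemma~\ref{lem:steinhaus} and Fubini's theorem gives
\begin{equation}\label{eq:V}
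\E[\one_{A_N}V_N]\le C\,\Prob(A_N).
\end{equation}

\emph{Estimate of $U_N$.} Condition on $(\xi_n)_{n\ge4N}$, which fixes $M_N$ and $\zeta_N$. For $N'<N$, no window of length $N'$ straddles the index $4N$. So for each $s\in\T$, the quantity $|W_{N'}(s)|^2$ is a constant plus a nonnegative quadratic form in $(\xi_n)_{n<4N}$. The corresponding section of $A_N$ is therefore closed, convex, and symmetric, or else empty. Apply (F4) to the real and imaginary parts of $(Z-T_N)(s)$ and integrate against the Poisson kernel at $\zeta_N$. This gives
\[
\E\big[\one_{A_N}P_{\zeta_N}[|Z-T_N|^2]\big]\le\tfrac12\sigma^2\,\Prob(A_N).
\]
Both $A_N$ and $\zeta_N$ depend only on $\xi$, and the average of $P_{\zeta_N}[|Z^\#(\eta^2\,\cdot)|^2]$ over $\eta$ is $\|Z\|_2^2$. Consequently,
\begin{equation}\label{eq:U}
\sum_N\E[\one_{A_N}U_N]\le1+\sigma^2+2\E\|Z\|_2^2=1+2\sigma^2.
\end{equation}

\emph{Conclusion.} By \eqref{eq:onA}--\eqref{eq:U} and Markov's inequality, outside an event of probability $2\epsilon$, the occurrence of any $A_N$ implies $\lambda<B\gopt(f)$. Here $B=C\epsilon^{-5}(1+\sigma^2)$, and we may assume $B\ge\max(1,t)$. If no $A_N$ occurs and $\|Z\|_2\le t$, then Lemma~\ref{lem:windows} gives $\|\Gamma_f\|\le C_1\lambda$ for an absolute $C_1\ge1$. Since $\Prob(\|Z\|_2>t)\le\epsilon$, we have proved
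\begin{equation}\label{eq:joint}
\Prob\big(\|\Gamma_f\|>C_1\lambda\ \text{ and }\ B\gopt(f)\le\lambda\big)\le3\epsilon\qquad(\lambda\ge t).
\end{equation}
If $\Gamma_f$ is almost surely unbounded, letting $\lambda\to\infty$ gives $\Prob(\gopt(f)<\infty)\le3\epsilon$ for every $\epsilon$. Together with Lemma~\ref{lem:upper} and the zero--one law, this proves (a). It also proves (b) in the unbounded case.

Suppose now that $\Gamma_f$ is almost surely bounded. Its norm is the supremum of $\sum_{k,l}a_{k+l+1}w_{k+l+1}p_kq_l$ over finitely supported rational vectors with $|p|,|q|\le1$. Each of these variables has variance at most $\sigma^2$. By (F3), $\mu=\E\|\Gamma_f\|$ is finite, and $|\|\Gamma_f\|-\mu|\le t$ outside an event of probability $\epsilon$. We work outside that event.

If $\mu\le3C_1t$, then $\|\Gamma_f\|\le4C_1t\le4C_1B\gopt(f)$, because $\gopt\ge1$. Otherwise take $\lambda=\mu/(3C_1)$, so that $C_1\lambda<\|\Gamma_f\|\le4C_1\lambda$. By~\eqref{eq:joint}, outside a further event of probability $3\epsilon$, we again have $\|\Gamma_f\|\le4C_1B\gopt(f)$. Replacing $\epsilon$ by $\epsilon/4$ proves (b).
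\end{proof}

\subsection{Simultaneous Stabilization}

We first dominate the oscillation of a vector function by a single scalar ``height''. The lemma is a form of the Coifman--Rochberg decomposition into functions of bounded lower oscillation~\cite{CR}. We prove it by the standard dyadic stopping time.

\begin{lemma}\label{lem:height}
Let $F:\T\to\C^m$ be integrable with $\|F\|_*\le\alpha$, where $\alpha>0$. There is an integrable lower semicontinuous function $V:\T\to[1,\infty]$ such that for every arc $I$, with $v(I)=\inf_IV$,
\begin{equation}\label{eq:height}
V_I\le v(I)+C_0,\qquad |F-F_I|\le C_0\alpha\,(1+V-v(I))\quad\text{a.e. on }I.
\end{equation}
\end{lemma}

\begin{proof}
Define a family $\mathcal S$ of dyadic arcs as follows. It contains $\T$. The children of $Q\in\mathcal S$, which also belong to $\mathcal S$, are the maximal dyadic $J\subset Q$ with $|F_J-F_Q|>2\alpha$. They have total length at most $|Q|/2$. Comparison with the dyadic parent shows that each satisfies $|F_J-F_Q|\le4\alpha$. In particular, the members of $\mathcal S$ contained in any arc $J$ have total length at most $2|J|$.

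For almost every $s$ and every dyadic $J\ni s$, telescoping along $\mathcal S$ and Lebesgue differentiation give
\begin{equation}\label{eq:telescope}
|F(s)-F_J|\le4\alpha\big(1+\#\{Q\in\mathcal S:s\in Q\subsetneq J\}\big).
\end{equation}
Put $\psi_Q=\max(0,1-\operatorname{dist}(\cdot,Q)/|Q|)$ and $V=\sum_{Q\in\mathcal S}\psi_Q$. This function is lower semicontinuous, integrable, and at least $\psi_\T=1$.

Given $I$, write $V=V'+V''$, where $V'$ collects the terms with $|Q|>|I|$. At each such length, at most four terms are nonzero on $I$, and each oscillates there by at most $|I|/|Q|$. So $V'$ oscillates by at most $8$ on $I$. The arcs that contribute to $V''$ on $I$ lie in the fivefold enlargement of $I$, and $\int\psi_Q\le2|Q|$. So $(V'')_I\le20$. With $v'=\inf_IV'$, it follows that
\[
v'\le v(I)\le V_I\le v'+28,
\]
which proves the first inequality in~\eqref{eq:height}.

For the second, let $J\ni s$ be dyadic with $|I|/2<|J|\le|I|$. Comparison with the arc $I\cup J$ gives $|F_I-F_J|\le6\alpha$. The count in~\eqref{eq:telescope} is at most $V''(s)\le V(s)-v(I)+28$, and the inequality follows.
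\end{proof}

The components of the sets $\{V>t\}$ form a tree. We solve the avoidance problem by moving slowly along this tree.

\begin{lemma}\label{lem:avoid}
Let $F=(F_1,\dots,F_m):\T\to\C^m$ be integrable with $\|F\|_*\le\alpha$, where $0<\alpha\le1/(192C_0m)$. There is a measurable $\varphi:\T\to\C$ with $|\varphi|\le\sqrt2$ and $\|\varphi\|_*\le Cm\alpha$ such that, almost everywhere,
\[
|1+\varphi F_i|\ge\frac{1+|F_i|}{24m}\quad(1\le i\le m),\qquad \varphi=0\ \text{ where }F=0.
\]
\end{lemma}

\begin{proof}
\emph{Admissible paths.} For $x\in\C^m$, choose $p(x)$ in the square $[0,1]+j[0,1]$ so that the real and imaginary parts of $p(x)+1/x_i$ both have modulus at least $1/(4m)$ whenever $|x_i|\ge1/4$. This is possible because the excluded values of each coordinate have measure at most $1/2$. Take $p(x)=0$ if all $|x_i|<1/4$. Join $p(x)$ to $p(x')$ by a horizontal segment followed by a vertical one, parametrized by $[0,1]$ with speed at most $2$.

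Put $\delta=1/(64m)$. We claim that if $|y-x|\le\delta$ and $|y-x'|\le\delta$, then every point $p$ of this path satisfies
\begin{equation}\label{eq:path}
|1+py_i|\ge\frac{1+|y_i|}{24m}\qquad(1\le i\le m).
\end{equation}
If $|y_i|<1/2$, the left side is at least $1-\sqrt2/2$, which suffices. Otherwise $|x_i|,|x_i'|\ge1/4$, and $1/y_i$ is within $8\delta=1/(8m)$ of both $1/x_i$ and $1/x_i'$. The point $p$ shares a coordinate with $p(x)$ or with $p(x')$. Hence $|p+1/y_i|\ge1/(8m)$, and \eqref{eq:path} follows from $|y_i|\ge(1+|y_i|)/3$.

\emph{Construction.} Take $V$ from Lemma~\ref{lem:height} and put $H=\delta/(3C_0\alpha)\ge1$. For an integer $k\ge-1$ with $V(s)>kH$, let $U_k(s)$ be the component of the open set $\{V>kH\}$ that contains $s$. These components form a countable family of arcs, and $U_{-1}=U_0=\T$.

Suppose $0<t\le V(s)<\infty$, and let $k\ge0$ satisfy $kH<t\le(k+1)H$. Define $\Phi_s(t)$ to be the point at time $t/H-k$ on the path from $p(F_{U_{k-1}(s)})$ to $p(F_{U_k(s)})$. Consecutive paths share endpoints, so $\Phi_s$ is $(2/H)$-Lipschitz. Set
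\[
\varphi(s)=\Phi_s(V(s)),
\]
and set $\varphi=0$ on the null set where $V=\infty$.

\emph{Verification.} Let $kH<V(s)\le(k+1)H$, and let $U$ be $U_{k-1}(s)$ or $U_k(s)$. Then $v(U)\ge(k-1)H$. For almost every such $s$, \eqref{eq:height} gives
\[
|F(s)-F_U|\le C_0\alpha(1+2H)\le\delta.
\]
Thus \eqref{eq:path} applies with $y=F(s)$ and $p=\varphi(s)$. If $F(s)=0$, both endpoints of the path are zero, and so $\varphi(s)=0$.

Finally, let $I$ be any arc. It is a connected subset of $\{V>kH\}$ whenever $kH<v(I)$. Therefore $\Phi_s(v(I))$ takes the same value $b$ for all $s\in I$ with $V(s)<\infty$. It follows that $|\varphi-b|\le(2/H)(V-v(I))$ almost everywhere on $I$. By~\eqref{eq:height}, $\|\varphi\|_*\le4C_0/H\le Cm\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simul}]
Put $g_i=\tau f_i$, where $\tau=1/(C_2m^{5/2}\beta)$ and the large constant $C_2\ge2$ is chosen below. The constants $C$ in this proof do not depend on $C_2$. Let $F$ equal $(g_1,\dots,g_m)$ on the upper half of $\T$ and zero on the lower half.

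On an arc that contains neither $1$ nor $-1$, \eqref{eq:garsia} bounds the mean oscillation of $F$ by $C\sqrt m\,\tau\beta$. If $I$ contains $\pm1$, take $r=\pm(1-|I|)$. Then
\[
(|f_i|^2)_I\le CP_r[|f_i|^2]=C\big(P_r[|f_i-f_i(r)|^2]+|f_i(r)|^2\big)\le C\beta^2.
\]
So $\|F\|_*\le\alpha=C\sqrt m\,\tau\beta$, and for large $C_2$ Lemma~\ref{lem:avoid} applies. It provides a function $\varphi_0$ that vanishes almost everywhere on the lower half of $\T$. Put $\varphi(s)=\varphi_0(s)+\overline{\varphi_0(\bar s)}$ and $\kappa=1/(24m)$. Since the $g_i$ have real coefficients,
\begin{equation}\label{eq:boundary}
|\varphi|\le\sqrt2\quad\text{and}\quad|1+\varphi g_i|\ge\kappa(1+|g_i|)\qquad\text{a.e. on }\T.
\end{equation}

We also have $\|\varphi\|_*\le Cm\alpha$. By (F2) there is $u\in H_\infty$ with $\|\varphi-u\|_\infty\le Cm\alpha$. Replacing $u$ by $(u(z)+\overline{u(\bar z)})/2$, we may assume that it is real. Then $\|\Gamma_u\|\le C\|u\|_*\le Cm\alpha$. By~\eqref{eq:garsia}, for every $z\in\D$ and every $i$,
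\[
P_z\big[\,|\varphi-u(z)|+|g_i-g_i(z)|\,\big]\le Cm^{3/2}\tau\beta\le\kappa/8,
\]
once $C_2$ is large enough. Hence there is a point $s\in\T$ at which \eqref{eq:boundary} holds and the integrand is at most $\kappa/8$. This shows that $|u(z)|\le2$ and that
\begin{align*}
|1+u(z)g_i(z)|&\ge|1+\varphi(s)g_i(s)|-\sqrt2\,|g_i(s)-g_i(z)|-|\varphi(s)-u(z)|\,|g_i(z)|\\
&\ge\tfrac12\kappa\,(1+|g_i(z)|).
\end{align*}
The controller $c=\tau u$ therefore satisfies $\|c\|_\infty\le1$ and $|1+cf_i|\ge\frac12\kappa\tau(1+|f_i|)$ on $\D$. So $\gamma(f_i,c)\le2\sqrt2/(\kappa\tau)=48\sqrt2\,C_2m^{7/2}\beta$.

In the complex case, take $F=(g_1,\dots,g_m)$ on all of $\T$ and omit both symmetrizations.
\end{proof}

\subsection{The Probability of Stabilization}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Write $\sigma_n^2=\sum_{k\ge n}a_k^2$, so that $\sigma_n\to0$.

\emph{Step 1: one block can approach any value.} Fix $v\in\C$ and a set $E$ of positive measure. We construct blocks $Y_n=\sum_{n\le k<n'}a_kw_kz^k$, with deterministic $n'=n'(n)$, such that
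\begin{equation}\label{eq:block}
D_n=\essinf_E|Y_n-v|\longrightarrow0\quad\text{in probability.}
\end{equation}
For $v=0$ take empty blocks, so assume $v\ne0$. After removing a null set from $E$, every open set that meets $E$ does so in positive measure. The essential infimum in~\eqref{eq:block} is then an ordinary infimum.

Use~\eqref{eq:coupling}, and let $Z_{n,n'}$ be the corresponding block of $Z$. As a function of $n'$, the expectation $\E\|Z_{n,n'}\|_\infty$ starts at zero and changes in steps of at most $\sigma_n$. It is unbounded. Otherwise, \eqref{eq:coupling} and Fatou's lemma would show that almost surely a subsequence of the partial sums of $f$ is uniformly bounded, forcing $f\in H_\infty$.

Let $n'$ be the first index at which this expectation reaches $|v|$. By (F3), $\|Z_{n,n'}\|_\infty\to|v|$ in probability. Let $s_n$ be the first maximum point of $|Z_{n,n'}|$ on $\T$. Multiplying $\xi$ by a unimodular constant preserves both its law and the function $|Z_{n,n'}|$. So the phase of $Z_{n,n'}(s_n)$ is uniform and independent of its modulus. For each $r>0$ it follows that
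\[
\liminf_n\Prob\big(|Z_{n,n'}(s_n)-v|<r\big)>0.
\]
Given $\xi$, the point $\eta s_n$ lies in $E$ with probability $|E|$. The point $\eta^2s_n$ is also uniform given $\xi$, so $\E|Z^\#_{n,n'}(\eta^2s_n)|^2\le\sigma_n^2\to0$. Evaluating~\eqref{eq:coupling} for the block at $s_n$, we obtain $\liminf_n\Prob(D_n<2r)>0$.

On the other hand, $D_n$ is a $\sigma_n$-Lipschitz function of the $w_k$, so its variance tends to zero by (F3). Together these facts give $\limsup_n\E D_n\le2r$. Since $r$ is arbitrary, \eqref{eq:block} follows.

\emph{Step 2: proof of (a).} Fix $\delta>0$ and $n_0$. Condition on $(w_k)_{k<n_0}$, and let $S=\sum_{k<n_0}a_kw_kz^k$. Choose $v\in\C$ such that $E'=\{s\in E:|q(s)-S(s)-v|<\delta\}$ has positive measure. Apply Step 1 to $E'$ and $v$, with $n\ge n_0$. With probability tending to one as $n\to\infty$, the set $E''=\{s\in E':|Y_n(s)-v|<\delta\}$ has positive measure.

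The remainder $R=f-S-Y_n$ is independent of $Y_n$. Given $Y_n$ with $|E''|>0$, the mean of $|R|^2$ over $E''$ has expectation at most $\sigma_{n_0}^2$. When that mean is less than $\delta^2$, we have $\essinf_E|f-q|\le3\delta$. Letting $n\to\infty$ and then removing the conditioning gives
\[
\Prob\big(\essinf\nolimits_E|f-q|>3\delta\big)\le\sigma_{n_0}^2/\delta^2.
\]
Now let $n_0\to\infty$ and then $\delta\to0$.

\emph{Step 3: proof of (b).} After a linear change of variables, the measurements $X_i=\sum_n\ell_{in}w_n$, $1\le i\le d$, are independent $\mathcal N(0,1)$. Gaussian regression gives
\[
f=f^\circ+\sum_{i=1}^dX_ie_i,\qquad e_i=\sum_na_n\ell_{in}z^n,\qquad\|e_i\|_\infty\le\sigma,
\]
with $f^\circ$ independent of $X$. For deterministic $E$ and $q$, part (a) gives $\essinf_E|f^\circ-q|\le\sigma\sum|X_i|$ almost surely. The left side is independent of $X$, and the right side is arbitrarily small with positive probability. So the left side is almost surely zero; that is, (a) holds for $f^\circ$.

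Condition on $X$ and on the independent random element. This fixes $c$ and leaves the law of $f^\circ$ unchanged. If $c\not\equiv0$, its boundary values are finite and nonzero almost everywhere. Choose a set $E$ of positive measure on which they are bounded and nonzero, and take $q=-1/c-\sum X_ie_i$. Almost surely $\essinf_E|1+cf|=0$, so $1/(1+cf)\notin H_\infty$. The controller $c\equiv0$ stabilizes $f$ only on the null event $\{f\in H_\infty\}$. This proves (b).

\emph{Step 4: proof of (c).} Apply (a) to a countable base of arcs and a countable dense set of constants $q$. Almost surely, $\essinf_I|f-v|=0$ for every open arc $I$ and every $v\in\C$. A nonzero rational function $c$ is continuous and nonzero at some $s\in\T$. Taking $v=-1/c(s)$ and shrinking $I$ to $s$ gives $\essinf_\T|1+cf|=0$. So $c$ does not stabilize $f$, and neither does $c\equiv0$.
\end{proof}

\end{document}
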